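# Coercive and Noncoercive Signorini–Coulomb Problems in Plane Anisotropic Elasticity with Arbitrarily Large Friction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The static Signorini problem with Coulomb friction is a copositive complementarity problem for the contact pressure. For plane anisotropic bodies, solutions have been known to exist only under an upper bound on the friction coefficient. We remove this bound. A partly clamped plane body admits a solution for every uniformly positive definite elasticity tensor and every bounded measurable friction coefficient. We assume that the contact arcs and the moduli near them are smooth, that the initial gap is locally Lipschitz, that the reference displacement is admissible and continuous on the contact arcs, and that the body force is in $L^r$ with $r>2$. For large friction, the underlying operator can fail to be pseudomonotone in the sense of Brézis, and compactness is obtained instead from a Hardy space estimate. Tikhonov regularization and recession arguments extend the result to unclamped bodies under Fichera's condition. They also show that a periodic layer with a constant positive friction coefficient has an equilibrium exactly when the resultant load lies in the friction cone.

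**Keywords:** complementarity problem; Coulomb friction; anisotropic elasticity; copositive mapping; Brézis pseudomonotonicity; Tikhonov regularization; Hardy space

**MSC:** 74M10; 74M15; 47J20; 90C33; 30H10

## 1. Introduction

Since the work of Lemke [1] in 1965, copositivity has been a basic source of existence theorems for complementarity problems. In infinite dimensions it provides a priori bounds, and a second hypothesis is needed in order to pass to the limit. The usual choice is the pseudomonotonicity introduced by Brézis [2] in 1968. Sahu et al. [3] and Mohapatra, Sahu and Pany [4] combined these two hypotheses with Tikhonov regularization and recession analysis to treat coercive and noncoercive problems. One may ask whether the copositive problems of mechanics remain solvable when pseudomonotonicity is lost.

The principal example is unilateral elastic contact with Coulomb friction, formulated by Duvaut and Lions [5] in 1972. Its finite dimensional versions are accessible to complementarity theory without smallness of the friction coefficient; see Klarbring and Pang [6]. For the continuum, the first existence theorem was obtained in 1980 by Nečas, Jarušek and Haslinger [7]. It was extended by Jarušek [8], who also considered unclamped bodies, and by Eck and Jarušek [9]. These theorems require the friction coefficient to be small.

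The closest earlier work is that of Ballard and Iurlano [10]. They wrote the plane problem as a variational inequality for the normal traction and proved that its operator is of Leray–Lions type, hence pseudomonotone. For isotropic bodies this gives existence for arbitrarily large friction. For anisotropic bodies they need an upper bound on the friction coefficient. They regard that bound as optimal, in view of an example with large friction and no stationary solution. They have since adapted the method to quasi-static evolution, again under a bound on the friction coefficient [11].

In this paper we show that the static plane problem needs no such bound. Under the regularity hypotheses (H1)–(H3) of Section 2, we prove the following for an arbitrary anisotropic material.

* A body clamped on part of its boundary admits a solution for every bounded measurable friction coefficient. The contact tractions are locally in $L^q$ for some $q>1$ (Theorem 1).
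* The same holds for an unclamped body under the condition that Fichera [12] imposed on the load in the frictionless case (Theorem 2).
* An unclamped periodic layer with a constant friction coefficient $f>0$ has an equilibrium if and only if the tangential and normal resultants satisfy $|Q|\le fN$ (Theorem 3).

Proposition 3 shows that pseudomonotonicity does fail for suitable anisotropic problems with large friction, so Theorem 1 cannot be obtained by verifying the hypotheses of [2–4] for the contact operator. We ask for more smoothness than [10], and our theorems therefore do not contain those of [10]. Steady sliding, in which the direction of slip is prescribed rather than determined by the displacement, is a different problem and is not treated here.

The proof uses the skew coupling between tangential traction and normal displacement, which never vanishes in plane elasticity. Because of it, a holomorphic function built from a *square integrable* contact traction omits a quadrant. The non-penetration condition then confines this function to a sector of opening less than $\pi$, and an $L^q$ bound follows. The estimate can fail without square integrability. We therefore construct approximate solutions that have square integrable tractions and satisfy Signorini's condition exactly.

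Several ingredients are classical. These are the Lekhnitskii–Stroh description of the half-plane [13], the Kolmogorov–Smirnov estimate for functions with values in a sector [14], and penalization as in [9]. Holomorphic functions with controlled argument were used for isotropic steady sliding in [15].

Section 2 contains the formulation and a local description of the gap. Section 3 proves the main estimate and treats the coercive problem. Section 4 deals with noncoercive problems, and Section 5 discusses the limits of the method.

## 2. Preliminaries

Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^2$, or in the flat cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Its boundary is the disjoint union of measurable sets $\Gamma_D$, $\Gamma_N$ and $\Gamma_C$. The elasticity tensor $\mathbb A(x)$ is bounded, measurable, symmetric and uniformly positive definite on symmetric matrices. Write $E(u)$ for the symmetric gradient, and put
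$$
B(u,v)=\int_\Omega \mathbb A E(u):E(v),\qquad V=\{v\in H^1(\Omega;\mathbb R^2): v=0\text{ on }\Gamma_D\}.
$$
Let $\nu$ be the **inward** unit normal and $e$ the unit tangent, with $(e,\nu)$ positively oriented. We write $y^\pm=\max(\pm y,0)$. The following hypotheses are in force throughout.

**(H1)** The set $\Gamma_C$ is nonempty, relatively open, and a finite union of open arcs and closed curves. Near each point of $\Gamma_C$, the boundary is $C^\infty$ and $\mathbb A$ is $C^\infty$ up to the boundary.

**(H2)** The load is $L(v)=\int_\Omega h_0\cdot v+\int_{\Gamma_N}h_1\cdot v$, where $h_0\in L^r(\Omega)$ for some $r\in(2,\infty)$ and $h_1\in L^2(\Gamma_N)$.

**(H3)** The friction coefficient is measurable and satisfies $0\le f\le f_\infty<\infty$. The initial gap $\gamma$ is locally Lipschitz on $\Gamma_C$. The reference displacement $u_0\in H^1(\Omega;\mathbb R^2)$ has a continuous trace on $\Gamma_C$, and $\gamma+u_0\cdot\nu\ge0$ there.

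The gap and the slip of a displacement $u$ are
$$
g(u)=\gamma+u\cdot\nu,\qquad s(u)=(u-u_0)\cdot e .
$$
The classical static problem has $u_0=0$. In a time step, $u_0$ is the preceding displacement.

The set $\Sigma=\overline{\Gamma_C}\setminus\Gamma_C$ is finite and may contain corners. Let $V_0$ consist of the elements of $V$ that vanish near $\Sigma$. Truncation and logarithmic cutoffs show that $V_0$ is dense in $V$.

**Definition 1.** *A solution of the Signorini–Coulomb problem (SCP) consists of $u\in u_0+V$ and $\sigma=p\nu+te$ with the following properties. Near each point of $\Gamma_C$ there is $q>1$ such that $\sigma$ is in $L^q$ and the trace of $u$ is in $W^{1,q}$. Moreover,*
$$
B(u,v)=L(v)+\int_{\Gamma_C}\sigma\cdot v\qquad\text{for all }v\in V_0, \tag{1}
$$
*and, almost everywhere on $\Gamma_C$,*
$$
p\ge0,\qquad g(u)\ge0,\qquad p\,g(u)=0, \tag{2}
$$
$$
|t|\le fp,\qquad t\,s(u)=-fp\,|s(u)|. \tag{3}
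$$

Corollary 1 recovers the usual variational inequality from this formulation.

**Remark 1.** *Suppose that $\Gamma_D$ has positive length. For $0\le p\in L^2(\Gamma_C)$, let $u(p)$ be the minimizer over $u_0+V$ of*
$$
\tfrac12B(u,u)-L(u)-\int_{\Gamma_C}p\,u\cdot\nu+\int_{\Gamma_C}fp\,|s(u)|,
$$
*and put $F(p)=g(u(p))$. Condition (2) becomes the complementarity problem $p\ge0$, $F(p)\ge0$, $\int pF(p)=0$, whose natural space is $H^{-1/2}$; see [10]. When $L$, $\gamma$ and $u_0$ vanish, $\int pF(p)\ge B(u(p),u(p))$. Thus copositivity holds for every $f$.*

**Definition 2** ([2])**.** *A mapping $F$ is pseudomonotone in the sense of Brézis if $p_j\rightharpoonup p$ and $\limsup\langle F(p_j),p_j-p\rangle\le0$ imply*
$$
\liminf\langle F(p_j),p_j-z\rangle\ge\langle F(p),p-z\rangle
$$
*for all $z$ in its domain.*

We use Korn's inequality, the basic calculus of pseudodifferential operators on a circle, and the next two standard results.

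**Proposition 1** ([16]; [17], Chapter XX)**.** *Let $D$ be a bounded smooth plane domain, and let $\mathbb A$ be smooth and positive definite on $\overline D$. Consider the traction problem for $-\operatorname{div}\mathbb AE(w)+w$.*

*(i) With zero traction and a right-hand side in $L^q$, $1<q<\infty$, the solution satisfies the $W^{2,q}$ estimate. The corresponding local regularity and estimates hold up to a traction-free arc.*

*(ii) With zero right-hand side, the map $\mathcal N$ from the traction to $w|_{\partial D}$ is a classical pseudodifferential operator of order $-1$. Its principal symbol at $x$ is the traction-to-displacement matrix of the tangent half-plane with the constant tensor $\mathbb A(x)$.*

**Proposition 2** (Schaefer; [18], Theorem 11.3)**.** *Let $\mathcal T$ be a continuous self-map of a Banach space that takes bounded sets to relatively compact sets. If the solutions of $y=\eta\mathcal Ty$, $0\le\eta\le1$, form a bounded set, then $\mathcal T$ has a fixed point.*

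The computation in the next lemma belongs to the classical theory [13]. We include it because the conclusion $\beta\ne0$ is essential.

**Lemma 1.** *Write $\nu\cdot\mathcal N(p\nu+te)=A_1p+A_2t$. With respect to arclength, the principal symbols of $A_1$ and $A_2$ are*
$$
\frac{a(x)}{|\xi|}\qquad\text{and}\qquad\frac{\alpha(x)}{|\xi|}+\frac{\beta(x)}{i\xi},
$$
*where $a,\alpha,\beta$ are smooth and real, $a>0$, and $\beta$ vanishes nowhere.*

**Proof.** Freeze the tensor, and take $e=e_1$, $\nu=e_2$. By Green's formula, the half-plane matrix $(N_{ik})$ at $\xi=1$ is Hermitian and positive definite. The symbol is homogeneous of degree $-1$, and replacing $\xi$ by $-\xi$ conjugates it. This gives the stated form, with $a=N_{22}>0$ and $\alpha+i\beta=N_{12}$.

For symmetric matrices $T$, put
$$
\mathcal Q(T)=\mathbb A^{-1}T:T,\qquad R(\zeta)=\begin{pmatrix}\zeta^2&-\zeta\\-\zeta&1\end{pmatrix}.
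$$
The quartic $\mathcal Q(R(\zeta))$ is positive on $\mathbb R$. It therefore equals $c|(\zeta-\zeta_1)(\zeta-\zeta_2)|^2$ there, with $c>0$ and $\operatorname{Im}\zeta_i>0$. Define linear forms $\ell_1,\ell_2$ with real coefficients by
$$
\ell_1(T)+i\ell_2(T)=T_{11}+(\zeta_1+\zeta_2)T_{12}+\zeta_1\zeta_2T_{22}.
$$
A quadratic form that vanishes at every $R(\zeta)$ is a multiple of the determinant. Hence
$$
\mathcal Q=c(\ell_1^2+\ell_2^2)+\kappa\det . \tag{4}
$$
Two linear forms on a three dimensional space have a common nonzero null vector. Since $\mathcal Q$ is positive definite, $\kappa\neq0$.

Differentiating (4) with respect to $T_{11}$ gives the strain component
$$
E_{11}=c\ell_1(T)+\tfrac\kappa2T_{22}.
$$
Consider the decaying half-plane solution with traction $e^{ix_1}e_2$, and put $\mathsf D=-i\partial_2$. Equilibrium says that its stress is $T=R(\mathsf D)T_{22}$. Compatibility says that $\mathcal Q(R(\mathsf D))T_{22}=0$. By decay, $(\mathsf D-\zeta_1)(\mathsf D-\zeta_2)T_{22}=0$, that is, $\ell_1(T)=-i\ell_2(T)$.

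On the boundary, $T_{12}=0$ and $T_{22}=-e^{ix_1}$. Therefore
$$
iu_1=E_{11}=\bigl(ic\operatorname{Im}(\zeta_1\zeta_2)-\kappa/2\bigr)e^{ix_1}.
$$
Thus $\alpha=c\operatorname{Im}(\zeta_1\zeta_2)$ and $\beta=\kappa/2\ne0$. $\square$

We call $(u,\sigma,h)$ a *local equilibrium* if $u\in H^1(\Omega)$, $\sigma=p\nu+te\in L^2_{\rm loc}(\Gamma_C)$, $h\in L^r(\Omega)$, and
$$
B(u,v)=\int_\Omega h\cdot v+\int_{\Gamma_C}\sigma\cdot v
$$
for all $v\in H^1$ with compact support in $\Omega\cup\Gamma_C$. If $p\ge0$ and $|t|\le f_\infty p$, testing with a cutoff multiple of an extension of $\nu$ gives
$$
\|\sigma\|_{L^1(K)}\le C_K\bigl(\|u\|_{H^1}+\|h\|_{L^r}\bigr)\qquad\text{for compact }K\subset\Gamma_C. \tag{5}
$$

Fix $x_0\in\Gamma_C$. Choose a smooth simply connected domain $D\subset\Omega$ that coincides with $\Omega$ near $x_0$ and on whose closure $\mathbb A$ is smooth. Identify $\partial D$ with $\mathbb T=\mathbb R/l\mathbb Z$ by arclength. In the region where the two domains coincide, choose open arcs $x_0\in J_0\Subset J\Subset\Gamma_C$. Choose also $\psi\in C_c^\infty(J)$ equal to $1$ near $\overline{J_0}$.

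Let $H$ be the Fourier multiplier $i\operatorname{sign}\xi$ on $\mathbb T$. For a local equilibrium, put
$$
M=\|u\|_{L^2(\Omega)}+\|h\|_{L^r(\Omega)}+\|\sigma\|_{L^1(J)}.
$$

**Lemma 2.** *Let $1<q\le2$ and $\chi\in C_c^\infty(J_0)$. Every local equilibrium has the following properties, with constants independent of the equilibrium.*

*(a) On $J_0$, we have $u=\mathcal N(\psi\sigma)+z$ with $\|z\|_{W^{1,\infty}(J_0)}\le CM$. In particular,*
$$
\|u\|_{W^{1,q}(J_0)}\le C\bigl(M+\|\sigma\|_{L^q(J)}\bigr).
$$

*(b) The functions $G=\chi^2g(u)$, $m=\chi^2(ap+\alpha t)$ and $b=\chi^2\beta t$ satisfy $G\in H^1(\mathbb T)$ and*
$$
G'=Hm+b+k,\qquad \|k\|_2\le C(1+M),\qquad \|k\|_\infty\le C\bigl(1+M+\|\chi\sigma\|_q\bigr). \tag{6}
$$

**Proof of (a).** Let $w$ be the solution in Proposition 1(ii) with traction $\psi\sigma$. Let $r'$ be conjugate to $r$. Since $W^{2,r'}(D)\subset C(\overline D)$, duality and Proposition 1(i) give $\|w\|_{L^r(D)}\le C\|\psi\sigma\|_1$.

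The difference $z=u-w$ has body force $h+w$ and zero traction near $\overline{J_0}$. Its $W^{2,r}$ norm near that arc is therefore at most $CM$. As $r>2$, this bounds its $C^1$ norm. Finally, $\mathcal N$ maps $L^q$ into $W^{1,q}$.

**Proof of (b).** For $A=A_1$ or $A_2$, we have
$$
\chi^2A=A\chi^2+2[\chi,A]\chi+[\chi,[\chi,A]].
$$
The two commutators have orders $-2$ and $-3$. By Lemma 1, $\partial A_1=H\circ a$ and $\partial A_2=H\circ\alpha+\beta$, modulo operators of order $-1$. Consequently,
$$
k=R_{-1}(\chi\sigma)+R_{-2}(\psi\sigma)+\bigl(\chi^2(\gamma+z\cdot\nu)\bigr)',
$$
where $R_{-i}$ has order $-i$.

Since $L^1\subset H^{-1}$, the operator $R_{-1}$ maps $L^1$ into $L^2$, and $R_{-2}$ maps $L^1$ into $H^1\subset L^\infty$. Also, $R_{-1}$ maps $L^q$ into $W^{1,q}\subset L^\infty$. Together with (a), this proves (6). $\square$

## 3. Coercive Signorini–Coulomb Problems

The following estimate takes the place of pseudomonotonicity. No sign is required of $m$.

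**Lemma 3.** *Let $\lambda\ne0$ and $c>0$. There are $q\in(1,2)$ and $C$ with the following property. Suppose that real functions $m,b\in L^2(\mathbb T)$, $k\in L^\infty(\mathbb T)$ and $G\in H^1(\mathbb T)$ satisfy*

*(i) $G'=Hm+b+k$;*

*(ii) $\min G=0$ and $Gm=Gb=0$;*

*(iii) $m-\lambda b\ge c(|m|+|b|)$.*

*Then*
$$
\|m\|_q+\|b\|_q\le C\bigl(\|m\|_1+\|k\|_\infty\bigr).
$$

**Proof.** The reflection $x\mapsto-x$ changes the signs of $b$ and $k$ in (i). We may therefore assume that $\lambda>0$. Put $k_0=\|k\|_\infty$ and
$$
W(z)=k_0+i\widehat m(0)+2i\sum_{\xi>0}\widehat m(\xi)e^{i\xi z},\qquad\operatorname{Im}z>0.
$$
As a function of $e^{2\pi iz/l}$, $W$ belongs to the Hardy space $H^2$ of the disc. Its boundary value is $k_0+Hm+im$. Let $O=\{G>0\}$. Since $G'=0$ almost everywhere outside $O$,
$$
W=\begin{cases}G'+(k_0-k)&\text{a.e. on }O,\\ -b+im+(k_0-k)&\text{a.e. outside }O.\end{cases} \tag{7}
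$$
We establish three assertions in turn:

(a) $W$ omits the open third quadrant in the upper half-plane.

(b) $W\ge0$ on $O$.

(c) $W$ takes its values in a fixed sector of opening less than $\pi$.

**Proof of (a).** By (iii), $m<0$ implies $b<0$. Hence (7) shows that the boundary values omit the open third quadrant.

The function $\varphi(w)=(\operatorname{Re}w)^-(\operatorname{Im}w)^-$ is continuous, nonnegative, and harmonic where it is positive. It is therefore subharmonic, and the mean of $\varphi(W(\cdot+iy))$ does not decrease as $y\downarrow0$. Since $W(\cdot+iy)\to W$ in $L^2$, this mean tends to zero. Thus $\varphi(W)\equiv0$.

**Proof of (b).** Let $(x_1,x_2)$ be a component of $O$, so that $G(x_1)=0$. Since $m=0$ on this interval, $W$ extends holomorphically across it and is real on it.

If $W(x)<0$ at a point of the interval, then (a) gives $\operatorname{Im}W(x+iy)\ge0$ for small $y>0$. Hence $W'(x)\ge0$. So $W$ is nondecreasing wherever it is negative.

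Suppose that $W(x_3)<0$ for some $x_3\in(x_1,x_2)$. Then $W\le W(x_3)$ on all of $(x_1,x_3)$. By (7), $G'\le W<0$ there. This gives $G(x_3)<0$, a contradiction.

**Proof of (c).** By (b), (iii) and (7), the boundary values satisfy
$$
\operatorname{Im}W+\lambda\operatorname{Re}W\ge\min(c,\lambda)\,|W|.
$$
This inequality defines a closed convex sector with half-angle $\omega<\pi/2$. The interior values are Poisson averages of the boundary values, so they lie in the same sector.

To conclude, choose $q\in(1,2)$ with $q\omega<\pi/2$, and let $e^{i\vartheta}$ bisect the sector. If $W$ is not constant, it has no zeros, and
$$
\operatorname{Re}\bigl[(e^{-i\vartheta}W)^q\bigr]\ge\cos(q\omega)|W|^q .
$$
The mean value property and Fatou's lemma give
$$
\frac1l\int_{\mathbb T}|W|^q\le\frac{|k_0+i\widehat m(0)|^q}{\cos(q\omega)}.
$$
This also holds for constant $W$. Since $|m|\le|W|$ and $|b|\le|W|+2k_0$, the lemma follows. $\square$

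**Remark 2.** *The $L^2$ hypothesis is only qualitative, but it is essential to the argument. On the real line, take $0<\delta<1/2$ and*
$$
W(z)=(z+1)^{\delta-1}(z-1)^{-\delta}.
$$
*On $(-1,1)$ put $-b+im=W$ and $G=0$. Outside this interval put $m=b=0$ and $G'=W$. Then (i)–(iii) hold with $k=0$, any $\lambda>\tan(\pi\delta)$ and a suitable $c$. Here $m$ is in $L^q$ for $q$ near $1$, but not in $L^2$. The dilations $RW(Rz)$ preserve $\|m\|_1$, and their $L^q$ norms are unbounded for every $q>1$.*

**Lemma 4.** *For each $x_0\in\Gamma_C$, there are an open arc $J_1\ni x_0$, an exponent $q\in(1,2)$ and a constant $C$ such that*
$$
\|\sigma\|_{L^q(J_1)}\le C(1+M)
$$
*for every local equilibrium satisfying (2) and $|t|\le f_\infty p$.*

**Proof.** Since $\beta(x_0)\ne0$, we can choose $\lambda\ne0$ such that $f_\infty|\alpha-\lambda\beta|\le a/2$ near $x_0$. Take $\chi\ge0$ supported in that neighborhood and in $J_0$, with $\chi=1$ on an arc $J_1\ni x_0$. In the notation of Lemma 2,
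$$
m-\lambda b=\chi^2\bigl(ap+(\alpha-\lambda\beta)t\bigr)\ge\tfrac12a\chi^2p\ge c(|m|+|b|).
$$
Lemma 3 applies and provides $q$. Define $q_1\in(1,q)$ by $1/q_1=1/(2q)+1/2$. By Hölder's inequality,
$$
\|\chi\sigma\|_{q_1}\le\|\chi^2\sigma\|_q^{1/2}\|\sigma\|_{L^1(J)}^{1/2}.
$$
Use (6) with the exponent $q_1$. The finite number $X=\|\chi^2\sigma\|_q$ then satisfies $X\le C(1+M+\sqrt{XM})$. Hence $X\le C(1+M)$. $\square$

We next construct approximate solutions to which Lemma 4 applies. Choose $f_j\in C_c(\Gamma_C)$ with $0\le f_j\le f_\infty$ and $f_j\to f$ almost everywhere. Let $K_j\subset\Gamma_C$ be a nonempty compact set containing the support of $f_j$. For $s\in C(K_j)$ and $x\in\Gamma_C$, define
$$
\Theta_j^\pm(s)(x)=\min\Bigl\{1,\ j\inf_{y\in K_j}\bigl(s^\pm(y)+|x-y|\bigr)\Bigr\},\qquad\Theta_j=\Theta_j^+-\Theta_j^- .
$$
The function $\Theta_j(s)$ is a substitute for $\operatorname{sign}s$. It is bounded by $1$, it is $2j$-Lipschitz, and it depends continuously on $s$ in the uniform norm. Since $\Theta_j^\pm(s)\le js^\pm$ on $K_j$,
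$$
f_j\,\Theta_j(s)\,s\ge0. \tag{8}
$$
Moreover, if $\pm s_j\ge c>0$ on a fixed neighborhood of $x$ for all large $j$, then
$$
f_j(x)\,\Theta_j(s_j)(x)=\pm f_j(x)\qquad\text{for all large }j. \tag{9}
$$
We also add a Tikhonov term and put
$$
B_j(u,v)=B(u,v)+\frac1j\int_\Omega u\cdot v .
$$
By Korn's inequality, $B_j$ is coercive on $H^1$ even if $\Gamma_D$ is empty.

**Lemma 5.** *For every $j$, there are $u_j\in u_0+V$ and $\sigma_j=p_j\nu+t_je\in L^2_{\rm loc}(\Gamma_C)$ that satisfy (2), satisfy (1) with $B_j$ in place of $B$, and obey*
$$
t_j=-f_j\theta_jp_j,\qquad\theta_j=\Theta_j(s(u_j)),
$$
$$
B_j(u_j,u_j-u_0)+\int_{\Gamma_C}f_j\theta_jp_j\,s(u_j)\le L(u_j-u_0). \tag{10}
$$

**Proof.** Fix $j$. We carry out three steps:

(a) solution of a penalized problem;

(b) local $L^2$ bounds for the penalized pressures;

(c) removal of the penalty.

**Proof of (a).** Let $\varepsilon>0$. For $(p,\theta)\in L^2(\Gamma_C)\times C(K_j)$, let $u\in u_0+V$ solve
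$$
B_j(u,v)=L(v)+\int_{\Gamma_C}p\,(\nu-f_j\theta e)\cdot v\qquad\text{for all }v\in V.
$$
Put
$$
\mathcal T(p,\theta)=\bigl(\varepsilon^{-1}g(u)^-,\ \Theta_j(s(u))\bigr).
$$
The first component is in $L^2$, because $g(u)^-\le|u-u_0|$. The trace map into $L^2(\Gamma_C)$ is compact, and Lemma 2(a) bounds the trace of $u$ in $H^1$ near $K_j$. Hence $\mathcal T$ is continuous and takes bounded sets to relatively compact sets.

Suppose that $(p,\theta)=\eta\mathcal T(p,\theta)$ with $0\le\eta\le1$. Then
$$
p\,(u-u_0)\cdot\nu=p\,\bigl(g(u)-g(u_0)\bigr)\le0.
$$
Testing with $u-u_0$ gives (10) for $(u,p,\theta)$. By (8), this bounds $u$ in $H^1$ independently of $\eta$ and $\varepsilon$. Proposition 2 yields a fixed point $(p_\varepsilon,\theta_\varepsilon)$, with displacement $u_\varepsilon$.

Along a sequence $\varepsilon\to0$, we have $u_\varepsilon\rightharpoonup u_j$ in $H^1$. By the Arzelà–Ascoli theorem, we may also assume that $\theta_\varepsilon$ converges uniformly. Thus $\mu_\varepsilon=f_j\theta_\varepsilon$ converges uniformly to a continuous function $\mu$ on $\Gamma_C$.

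**Proof of (b).** Fix $x_0\in\Gamma_C$. By (5), the quantity $M$ is bounded independently of $\varepsilon$. Put $P=\chi^2p_\varepsilon$ and $G=\chi^2g(u_\varepsilon)$, so that $G^-=\varepsilon P$. Set
$$
a_0=(a-\alpha\mu)(x_0),\qquad b_0=-(\beta\mu)(x_0).
$$
Given $\delta>0$, choose $\chi$ equal to $1$ near $x_0$ and with sufficiently small support. For small $\varepsilon$, (6) gives
$$
G'=a_0HP+b_0P+Z,\qquad\|Z\|_2\le\delta\|P\|_2+C_\delta. \tag{11}
$$

If $b_0\ne0$, multiply (11) by $P$ and integrate. Both $\int PG'$ and $\int PHP$ vanish. Hence $|b_0|\|P\|_2\le\|Z\|_2$.

If $b_0=0$, then $\mu(x_0)=0$ by Lemma 1, and so $a_0=a(x_0)>0$. In this case multiply (11) by $HP$. The integral formula for the $\dot H^{1/2}$ inner product gives, with a constant $c_l>0$,
$$
\int G'\,HP=c_l\iint\frac{(G(x)-G(y))(P(x)-P(y))}{\sin^2(\pi(x-y)/l)}\,dx\,dy\le0,
$$
because $P$ is a nonincreasing function of $G$. Hence $a_0\|HP\|_2\le\|Z\|_2$. Also, $\|P\|_2\le\|HP\|_2+C\|P\|_1$.

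In both cases, a small choice of $\delta$ bounds $P$ in $L^2$. Thus $p_\varepsilon$ is bounded in $L^2_{\rm loc}(\Gamma_C)$.

**Proof of (c).** Along a subsequence, $p_\varepsilon\rightharpoonup p_j$ in $L^2_{\rm loc}$. By Lemma 2(a), $u_\varepsilon\to u_j$ locally uniformly on $\Gamma_C$. Therefore $\theta_\varepsilon\to\Theta_j(s(u_j))$.

The relations $g(u_\varepsilon)^-=\varepsilon p_\varepsilon$ and $p_\varepsilon\,g(u_\varepsilon)^+=0$ give (2). The equilibrium equation passes to the limit for $v\in V_0$. Inequality (10) follows from weak lower semicontinuity and the compact support of $f_j$. $\square$

Let $\mathcal R=\{\rho\in V:E(\rho)=0\}$ be the space of admissible rigid motions, and put
$$
\mathcal R_+=\{\rho\in\mathcal R:\rho\cdot\nu\ge0\text{ on }\Gamma_C\},\qquad
\mathcal R_0=\{\rho\in\mathcal R:\rho\cdot\nu=0\text{ on }\Gamma_C\}.
$$

**Lemma 6.** *Let $(u_j,\sigma_j)$ be as in Lemma 5, and let $\rho_j\in\mathcal R_0$. Suppose that, along a sequence $j\to\infty$, the functions $w_j=u_j-\rho_j$ are bounded in $H^1$ and $u_j/j\to0$ in $H^1$. Then a subsequence has the following properties.*

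*(a) The functions $w_j$ converge to some $u\in u_0+V$, weakly in $H^1$ and locally uniformly on $\Gamma_C$. On each compact subset of $\Gamma_C$, $\sigma_j\rightharpoonup\sigma$ in some $L^q$ with $q>1$.*

*(b) The pair $(u,\sigma)$ satisfies Definition 1, except possibly for the equality in (3).*

*(c) If $\rho_j=0$ for all $j$, then $(u,\sigma)$ solves the SCP.*

**Proof.** The triples $(w_j,\sigma_j,h_0-u_j/j)$ are local equilibria, and $g(w_j)=g(u_j)$. By (5), Lemma 4 and a finite covering, $\sigma_j$ is bounded in some $L^q$, $q>1$, on each compact subset of $\Gamma_C$. Lemma 2(a) gives local $W^{1,q}$ bounds for the traces of $w_j$. A diagonal argument proves (a) and the regularity required in Definition 1.

Traces of $H^1$ functions belong to every $L^{q'}$ with $q'<\infty$, so (1) passes to the limit. Condition (2) does so by local uniform convergence. Since $f_j\to f$ boundedly and almost everywhere, $f_jp_j\rightharpoonup fp$ locally. Hence $|t|\le fp$, and (b) follows.

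If $\rho_j=0$, then $s(u_j)\to s(u)$ locally uniformly. By (9), $f_j\theta_j\to f\operatorname{sign}s(u)$ almost everywhere on $\{s(u)\ne0\}$. Thus $t=-fp\operatorname{sign}s(u)$ on that set, which proves (c). $\square$

**Theorem 1.** *Assume (H1)–(H3), and let $\Gamma_D$ have positive length. Then the SCP has a solution, whatever the size of $f_\infty$ and the anisotropy of $\mathbb A$.*

**Proof.** The form $B$ is coercive on $V$. By (8) and (10), the sequence $u_j$ is bounded in $H^1$. Apply Lemma 6(c). $\square$

**Corollary 1.** *Suppose that $\nu|_{\Gamma_C}$ extends to a Lipschitz field on $\overline\Omega$. For every solution of the SCP and every $v\in V$, the function $p|v|$ is integrable on $\Gamma_C$ and (1) holds. Moreover, $u$ satisfies the Duvaut–Lions inequality*
$$
B(u,w-u)+\int_{\Gamma_C}fp\,\bigl(|s(w)|-|s(u)|\bigr)\ge L(w-u)
$$
*for all $w\in u_0+V$ with $g(w)\ge0$.*

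**Proof.** For $v\in V_0$, testing (1) with $|v|\nu$ gives $\int p|v|\le C\|v\|_{H^1}$. Density and Fatou's lemma extend this bound, and then (1), to $V$. Now take $v=w-u$ and use (2) and (3). $\square$

**Remark 3.** *A solution $u$ satisfies the requirements placed on $u_0$ in (H3). Theorem 1 can therefore be iterated. With fixed Dirichlet data and loads satisfying (H2), every step of the time-incremental problem is solvable.*

We now show that Theorem 1 covers problems that are not pseudomonotone.

**Proposition 3.** *In the setting of Theorem 1, suppose that $f$ is constant near $x_0\in\Gamma_C$ and that*
$$
f|\alpha(x_0)|>a(x_0),\qquad\alpha(x_0)\,s(u(0))(x_0)>0,
$$
*where $u(0)$ is defined in Remark 1. Then there are smooth nonnegative pressures $p_j$ and $p$, supported in a fixed small arc, such that $p_j\rightharpoonup p$ in $H^{-1/2}$ and*
$$
\limsup_j\int_{\Gamma_C}F(p_j)(p_j-p)<0.
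$$
*In particular, $F$ is not pseudomonotone in the sense of Brézis.*

**Proof.** Put $\varsigma=\operatorname{sign}\alpha(x_0)$. Choose a nonzero $\chi\in C_c^\infty(J_0)$ with $\chi\ge0$. We take its support so small that $f$ is constant, $a-\varsigma f\alpha<0$ and $\varsigma s(u(0))>0$ on it. Let
$$
\phi_j(x)=2\sum_{n\ge1}\bigl(1-\exp(-j)\bigr)^n\cos(2\pi njx/l).
$$
Then $1+\phi_j$ is a Poisson kernel, so it is positive and has mean $1$. Furthermore,
$$
\sum_{\xi\ne0}\frac{|\widehat\phi_j(\xi)|}{|\xi|}=\frac l\pi,\qquad
\sum_{\xi\ne0}\frac{|\widehat\phi_j(\xi)|^2}{|\xi|}\longrightarrow\frac l\pi. \tag{12}
$$
Thus $\phi_j\to0$ weakly in $H^{-1/2}$ and strongly in $H^{-1}$. Since $\phi_j$ has period $l/j$, a partition of unity and (12) show that $\liminf\|\chi\phi_j\|_{H^{-1/2}}>0$.

Put $p=\eta\chi$ and $p_j=\eta\chi(1+\phi_j)$, with $\eta>0$. Let $y_j\in V$ be the elastic response to the traction $p_j(\nu-\varsigma fe)$ alone. Its $H^1$ norm is $O(\eta)$. By Lemma 2(a) and the first identity in (12), $y_j=O(\eta)$ uniformly on $J_0$ and in $j$.

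For small $\eta$, the slip of $u(0)+y_j$ therefore has sign $\varsigma$ on the support of $\chi$. This displacement satisfies the optimality condition in Remark 1, so it equals $u(p_j)$. Lemma 2(a) now gives
$$
\int F(p_j)(p_j-p)=\eta^2\int\chi\phi_j\,(A_1-\varsigma fA_2)(\chi\phi_j)+o(1).
$$
The real part of the principal symbol is $(a-\varsigma f\alpha)/|\xi|$, which is negative on the support of $\chi$. Gårding's inequality gives a negative upper limit. This contradicts Definition 2 with $z=p$. $\square$

**Remark 4.** *The hypotheses of Proposition 3 do occur. Any $\zeta_1,\zeta_2$ in the upper half-plane give a positive definite form (4) when $\kappa$ is small and of the appropriate sign. Hence $\alpha=c\operatorname{Im}(\zeta_1\zeta_2)$ can be nonzero. The sign of the slip can be arranged by changing the tangential part of $u_0$ near $x_0$. For isotropic materials, $\zeta_1=\zeta_2=i$ and $\alpha=0$.*

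## 4. Noncoercive Signorini–Coulomb Problems

We now allow rigid motions. As in [3,4], we examine the recession directions of the Tikhonov approximations. The first result uses the load condition of the frictionless theory [12].

**Theorem 2.** *Assume (H1)–(H3). Suppose that $L(\rho)\le0$ for all $\rho\in\mathcal R_+$, with equality only for $\rho\in\mathcal R_0$. Then the SCP has a solution.*

**Proof.** Since $\mathcal R_0$ is a subspace of $\mathcal R_+$, the load vanishes on it. Write $u_j=u_0+\rho_j+v_j$, where $\rho_j\in\mathcal R_0$ and $v_j$ is orthogonal to $\mathcal R_0$ in $L^2$. By (10),
$$
B(v_j,v_j)+\frac{\|u_j\|_{L^2}^2}{2j}+\int_{\Gamma_C}f_j\theta_jp_j\,s(u_j)
\le L(v_j)-B(u_0,v_j)+\frac{\|u_0\|_{L^2}^2}{2j}. \tag{13}
$$
All three terms on the left are nonnegative.

Suppose that $\|v_j\|_{H^1}\to\infty$ along a subsequence. By (13), the strains of $v_j/\|v_j\|_{H^1}$ tend to zero. Korn's inequality and Rellich's theorem give a further subsequence that converges strongly to a nonzero $\rho\in\mathcal R$ orthogonal to $\mathcal R_0$.

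The inequality $g(u_0)+v_j\cdot\nu\ge0$ gives $\rho\in\mathcal R_+$. Dividing (13) by $\|v_j\|_{H^1}$ gives $L(\rho)\ge0$. Hence $\rho\in\mathcal R_0$, a contradiction.

Thus $v_j$ is bounded. By (13), $\|\rho_j\|_{H^1}=O(\sqrt j)$, and so $u_j/j\to0$ in $H^1$. If $\rho_j$ has a bounded subsequence, then so has $u_j$, and Lemma 6(c) completes the proof.

Otherwise, we may assume that $\|\rho_j\|_{H^1}\to\infty$ and $\rho_j/\|\rho_j\|_{H^1}\to\rho\in\mathcal R_0\setminus\{0\}$. Let $(u,\sigma)$ be the limit given by Lemma 6(a,b). The field $\rho$ is tangent to $\Gamma_C$ and has only isolated zeros, so $\rho\cdot e\ne0$ almost everywhere. Moreover,
$$
\frac{s(u_j)}{\|\rho_j\|_{H^1}}\longrightarrow\rho\cdot e
$$
locally uniformly. By (9), $f_j\theta_j\to f\operatorname{sign}(\rho\cdot e)$ almost everywhere.

The boundary integral in (13) is bounded and has a nonnegative integrand. Dividing it by $\|\rho_j\|_{H^1}$, we obtain
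$$
\int_Kfp\,|\rho\cdot e|=0\qquad\text{for every compact }K\subset\Gamma_C.
$$
Therefore $fp=0$ and $t=0$. The equality in (3) holds, and $(u,\sigma)$ is a solution. $\square$

Fichera's condition excludes a body on an incline, which is held in place by friction alone. For a periodic layer, this case has a complete answer.

**Theorem 3.** *Assume (H1)–(H3). Let $\Omega\subset(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$, let $\Gamma_C$ be the whole circle $\{x_2=0\}$, and let $\Gamma_D=\emptyset$. Suppose that $f>0$ is constant, and put $Q=L(e_1)$ and $N=-L(e_2)$. Then the SCP has a solution if and only if*
$$
|Q|\le fN .
$$

**Proof.** Here $V_0=V=H^1$, and the rigid motions are the translations. Testing (1) with constants gives $\int p=N$ and $\int t=-Q$. This proves necessity.

For sufficiency, take $f_j=f$ and $K_j=\Gamma_C$. Write $u_j=c_je_1+d_je_2+v_j$, where $v_j$ has mean zero. Testing with constants gives
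$$
\int_{\Gamma_C}p_j=N+\frac{|\Omega|d_j}{j},\qquad
\frac{|\Omega|c_j}{j}=Q-f\int_{\Gamma_C}\theta_jp_j. \tag{14}
$$
Cover $\Gamma_C$ by finitely many arcs from Lemma 4, and let $q$ be the smallest of their exponents. Fix $q_1\in(1,q)$ and put $Y_j=1+\|\sigma_j\|_{q_1}$.

Testing with $v_j$ and using Korn's inequality gives $\|v_j\|_{H^1}\le CY_j$. Together with (14), this yields $\|h_0-u_j/j\|_{L^r}\le CY_j$. Lemma 2(a), applied to $v_j$, then gives
$$
\|v_j\|_{L^\infty(\Gamma_C)}\le CY_j .
$$

Since $g(u_j)=\gamma+d_j+v_j\cdot e_2\ge0$, we have $d_j\ge-CY_j$. If $p_j\ne0$, the gap vanishes somewhere, and so $d_j\le CY_j$. If $p_j=0$, then $d_j\le0$ by (14), because $N\ge0$. In either case, $|d_j|\le CY_j$.

Apply Lemma 4 to $u_j-c_je_1$, and use (14) once more. We obtain
$$
\|\sigma_j\|_q\le CY_j,\qquad\|\sigma_j\|_1\le C(1+Y_j/j).
$$
By interpolation between $L^1$ and $L^q$, the first inequality implies $\|\sigma_j\|_q\le C(1+\|\sigma_j\|_1)$. The second then shows that $\|\sigma_j\|_q$ is bounded for large $j$. Hence $d_j$ is bounded, and $v_j$ is bounded both in $H^1$ and uniformly on $\Gamma_C$.

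Suppose that $c_j\to+\infty$ along a subsequence. Then eventually $s(u_j)\ge1$ on $\Gamma_C$, so $\theta_j\equiv1$. By (14),
$$
c_j=\frac{j}{|\Omega|}(Q-fN)-fd_j\le-fd_j,
$$
which is impossible. The case $c_j\to-\infty$ is excluded in the same way by $Q\ge-fN$. Thus $u_j$ is bounded in $H^1$, and Lemma 6(c) gives a solution. $\square$

## 5. Discussion

Under (H1)–(H3), the static problem for a partly clamped plane body has no critical friction coefficient for existence. In anisotropic materials, large friction can destroy pseudomonotonicity. Even so, suitably chosen approximate solutions remain compact. The compactness estimate uses only Signorini's condition and the inequality $|t|\le f_\infty p$. It does not use the slip rule, which is why a measurable friction coefficient causes no additional difficulty.

We make no claim of uniqueness, and Remark 2 indicates that the $L^q$ estimate should not be expected for all finite energy solutions. The argument requires $\beta\ne0$, so it does not cover the incompressible limit. It also relies on holomorphic functions of one variable and gives no result for three dimensional anisotropic bodies. Finally, Remark 3 provides time-discrete solutions but no bound on their variation in time. Passing to a continuous-time evolution for large friction would require a further argument.
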